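\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\PS}{\mathbb{P}_{*}}
\newcommand{\PA}{\mathbb{P}_{\mathcal A}}
\newcommand{\PO}{\mathbb{P}_{\mathcal O}}
\newcommand{\POc}{\mathbb{P}'_{\mathcal O}}
\newcommand{\PH}{\mathbb{P}_{\mathcal H}}
\newcommand{\PI}{\mathbb{P}_{\mathcal I}}
\newcommand{\Rd}{\mathsf{R}}
\newcommand{\St}{\mathsf{W}}
\newcommand{\Up}{\mathsf{U}}
\newcommand{\Hist}{\mathit{hist}}
\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\Wr}{\mathit{Wr}}
\newcommand{\sy}[1]{\mathbf{#1}}
\newcommand{\rel}[1]{\mathsf{#1}}
\newcommand{\deq}{\stackrel{\mathrm{def}}{=}}

\title{The Strongest Memory Model for Separately Compiled\\
Relaxed Atomics with Opaque Synchronization}
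\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The consistency rules for C++ relaxed atomics allow values to appear out of thin air. It is a long-standing problem to exclude these executions without forbidding compiler optimizations. We give an optimal solution for threads that are compiled one at a time, use relaxed loads, stores and read-modify-writes, and synchronize through calls that are opaque to the compiler. Our model admits a history of writes and calls when every thread can explain each of its prefixes. We prove that its finite behaviors are exactly those that correct compilers can produce on a sequentially consistent machine. It therefore validates the same thread-local transformations as the original rules, and it is contained in every model that validates them and includes sequential consistency. Miné's interference analysis is sound for it, and race-free programs behave in a sequentially consistent way. We also prove that the restriction on synchronization cannot simply be dropped. If compilers may exploit the C++ semantics of mutexes, then no memory model that includes sequential consistency both keeps all valid thread-local transformations and gives this guarantee to race-free programs.
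\end{abstract}

\noindent\emph{Keywords:} weak memory models, out-of-thin-air values, program transformations, data-races, static analysis.

\section{Introduction}

A static analyzer reads source code, while the machine runs optimized code. For parallel programs, the two may behave differently. Miné \cite{mine} addressed this by defining a memory model generatively: each thread is rewritten using a list of nine transformations, never across a synchronization primitive, and the results are interleaved. He showed that his interference analysis covers these executions. He also observed that the list is not exhaustive, and that some further transformations would create values out of thin air. This raises a question. What does the generative construction give when the list is replaced with \emph{all} correct transformations?

The question has a precise meaning for the relaxed atomics of C and C++. Their consistency rules determine which transformations are correct, but they are too weak for reasoning: they allow the program $Y\leftarrow X\parallel X\leftarrow Y$ to produce 42 from a memory filled with zeros. The \emph{thin-air problem} \cite{batty} asks for a stronger model that still accommodates compilers. Many candidates have been proposed \cite{jeffrey,kang,chakraborty,paviotti,lee,moiseenko}, and each has been shown to validate a selection of transformations. To our knowledge, none has been shown to validate all the correct ones, or to allow only behaviors that a compiler can actually cause.

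\medskip

We give a model with both properties. We consider a fixed set of threads, with arbitrary loops and local state, that perform relaxed loads, stores and read-modify-writes. Synchronization is \emph{opaque}: a primitive is a call to unknown code that may inspect the memory. Our results are as follows.
\begin{enumerate}
\item A compilation of a thread is correct if and only if the source can explain every history of writes and calls that the compiled thread can explain (Thm.~\ref{thm:crit}).
\item The behaviors that correct compilations exhibit on a sequentially consistent machine are exactly those of the \emph{accessible} histories, in which every prefix can be explained (Thm.~\ref{thm:exact}). These histories thus form the least model that contains sequential consistency and validates all correct thread-local transformations (Cor.~\ref{cor:least}).
\item The interference analysis is sound for this model (Thm.~\ref{thm:interf}). Race-free programs make only the sequences of calls that they make under sequential consistency. This remains true when the compiled code runs in order on a memory that is merely coherent (Thm.~\ref{thm:drf}).
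\item When the compiler may exploit the C++ semantics of mutexes, no model at all can include sequential consistency, validate all correct thread-local transformations, and give race-free programs only sequentially consistent outcomes (Thm.~\ref{thm:imposs}). Invariants on the values of individual variables still hold (Thm.~\ref{thm:values}).
\end{enumerate}
All the results concern finite behaviors. The model does not cover release and acquire accesses, nor whole-program transformations such as merging two threads. We do not prove a mapping to any particular processor.

\subsection*{Organisation}

Section~\ref{sec:prog} defines programs and correct compilations. Section~\ref{sec:hist} presents the model and its optimality, and Sec.~\ref{sec:guar} its guarantees. Section~\ref{sec:mutex} contains the impossibility result. Section~\ref{sec:rel} compares with earlier work and Sec.~\ref{sec:concl} concludes. The proofs are gathered in Appendix~\ref{sec:proofs}. Figure~\ref{fig:sem} relates the semantics that we use.

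\begin{figure}[t]
\[
\begin{array}{lccccc}
 & \text{source code} & & \text{all correct compilations} & & \text{reference}\\[4pt]
\text{in-order machine} & \PO & \subseteq & \POc & \subseteq & \PA\\[4pt]
\text{interleaving machine} & \PS & \subseteq & \PH & \subseteq & \PA
\end{array}
\]
\caption{The semantics. Each entry of the second row is included in the entry above it.}
\label{fig:sem}
\end{figure}

\subsection*{Notations}

We fix a finite non-empty set $\mathcal V$ of shared variables and a set of values containing $0$ and $1$. A \emph{memory} maps variables to values, and the initial memory maps them all to $0$. Words are finite, $\epsilon$ is the empty word, and $\cdot$ concatenates words or sets of words. Thread names are drawn from an infinite supply.

\section{Parallel Programs and Their Compilations}
\label{sec:prog}

\subsection{Threads}

An \emph{access} to $X$ is a load $\Rd(X,v)$, a store $\St(X,v)$, or an update $\Up(X,u,v)$, which atomically reads $u$ and writes $v$. A load or update is \emph{executable} when $X$ holds the value that it reads. A store is always executable. An \emph{action} is an access or a \emph{call} $c$. Calls stand for synchronization primitives, outputs, run-time errors and thread exit.

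A \emph{thread} $T$ is a non-empty prefix-closed set of words of actions, called its \emph{traces}. Local variables and control flow are implicit in this set. A \emph{program} is a finite family $P=(T_t)_{t\in\mathcal T}$ of threads. A thread is \emph{receptive} if, whenever $p\cdot\alpha\in T$ for an access $\alpha$ to $X$, there is for each value $v$ an access $\alpha'$ to $X$, executable when $X$ holds $v$, with $p\cdot\alpha'\in T$. Ordinary code is receptive, a failed compare-and-swap being a load. Only Thm.~\ref{thm:drf} needs this hypothesis.

We write $p|X$ for the subword of $p$ made of the accesses to $X$ \emph{and all the calls}. When $X$ is understood, $[u,v]$ denotes the set of words of accesses to $X$ that can be executed in sequence from the value $u$ and leave the value $v$. We set $[u,*]\deq\bigcup_v[u,v]$. Note that
\begin{equation}\label{eq:basic}
\epsilon\in[u,u]\qquad\text{and}\qquad [u,v]\cdot[v,w]\subseteq[u,w].
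\end{equation}

\subsection{Reference Semantics $\PA$ and Machine Semantics $\PS$, $\PO$}

An \emph{execution} of $P$ consists of a trace $p_t\in T_t$ for each $t$ and, for each variable $X$, an interleaving $\sigma_X$ of the words $p_t|X$. We require that the accesses of $\sigma_X$ form a word in $[0,*]$, and that the calls occur in the same order in all the $\sigma_X$.

The \emph{behavior} of the execution lists a triple $(t,c,\rho)$ for each call, in this common order, where $t$ is the caller and $\rho(X)$ is the value of $X$ at that point of $\sigma_X$. Its \emph{call sequence} lists only the pairs $(t,c)$. We write $\PA(P)$ for the set of behaviors of all executions.

On accesses, this is sequential consistency for each variable separately, which is what the C++ consistency rules require of relaxed atomics. Calls act as totally ordered fences. Recording $\rho$ makes them opaque, since the compiler must respect whatever the callee might see.

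An execution is \emph{interleaved}, or sequentially consistent, if all the $\sigma_X$ are projections of a single interleaving of the $p_t$. More generally, it is \emph{in order} if some total order $\prec$ on its actions extends each $p_t$ and the order of calls, and places each load or update after the write that it reads from. That write is the nearest store or update before it in $\sigma_X$, if there is one. In an in-order execution, threads may observe writes to different variables in different orders, as in the relaxed fragment of RC11 \cite{rc11}. The behaviors of these two kinds of executions form the sets $\PS(P)\subseteq\PO(P)$.

\subsection{Correct Compilations}

A \emph{context} $C$ is a finite family of threads, and $T\parallel C$ is the program obtained by adding $T$ to it under a new name.

\begin{defi}\label{def:correct}
A thread $T'$ is a \emph{correct compilation} of $T$, written $T'\sqsubseteq T$, if $\PS(T'\parallel C)\subseteq\PA(T\parallel C)$ for every context $C$. For programs, $P'\sqsubseteq P$ means that $T'_t\sqsubseteq T_t$ for all $t$.
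\end{defi}

This is a minimal demand on a compiler that does not see the other threads: its output, linked with any code and run on the simplest machine, must obey the reference semantics. Nothing is assumed about how $T'$ is obtained. The compiler may introduce loads, merge accesses, move a store out of a conditional, or synthesize new code. Unlike the transformations of \cite{mine}, which were meant for ordinary variables, it may not in general swap two loads of the same variable.

A \emph{memory model} is any map $\mathbb M$ from programs to sets of behaviors. It is \emph{closed} if $\PS(P)\subseteq\mathbb M(P)$ for all $P$, and $\mathbb M(P')\subseteq\mathbb M(P)$ whenever $P'\sqsubseteq P$.

\section{The History Semantics}
\label{sec:hist}

\subsection{Histories and Explanations}

A \emph{history} $h$ is a word of \emph{events}. An event is a write $(t,X,v)$ or a call $(t,c)$, and $t$ is its \emph{author}. We write $\rho_h$ for the memory obtained by applying the writes of $h$ to the initial memory. Each write is required to change the value of its variable. Thus, the writes are the interferences of \cite{mine}, kept in a list instead of a set. From the point of view of $t$, the events of other authors are \emph{foreign}.

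For a thread $t$ and a variable $X$, we define a set of words $G^t_X(h)$, where $u$ stands for $\rho_h(X)$:
\begin{equation}\label{eq:G}
\begin{array}{lcll}
G^t_X(\epsilon) &\deq& [0,0]\\
G^t_X(h\cdot(t,X,v)) &\deq& G^t_X(h)\cdot[u,v]\\
G^t_X(h\cdot(t',X,v)) &\deq& G^t_X(h)\cdot[v,v] & \text{if } t'\neq t\\
G^t_X(h\cdot(t,c)) &\deq& G^t_X(h)\cdot\{c\}\cdot[u,u]\\
G^t_X(h\cdot e) &\deq& G^t_X(h) & \text{for any other event } e.
\end{array}
\end{equation}
We call the sets $[\cdot,\cdot]$ in this product its \emph{factors}. Informally, $t$ must carry out its own changes to $X$, and all its other accesses to $X$ must fit in between without any net effect.

\begin{defi}
A trace $p$ of $t$ \emph{explains $h$ at the memory $\mu$} if
\[
p|X\in G^t_X(h)\cdot[\mu(X),*]\qquad\text{for every } X.
\]
It \emph{explains} $h$ if it does so at $\rho_h$. We write $\Hist_t(T)$ for the set of histories explained by some trace of $T$.
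\end{defi}

The last factor $[\mu(X),*]$ holds accesses whose effect is not yet visible. Each variable is matched separately, so the order of $p$ need not be that of $h$. Histories decide correctness exactly:

\begin{thm}\label{thm:crit}
For threads $T$ and $T'$ with name $t$, the following are equivalent:
\begin{enumerate}
\item[(a)] $T'\sqsubseteq T$;
\item[(b)] $\PA(T'\parallel C)\subseteq\PA(T\parallel C)$ for every context $C$;
\item[(c)] $\Hist_t(T')\subseteq\Hist_t(T)$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{pf:crit}.\end{proof}

In particular, $\sqsubseteq$ is a preorder, and it is the usual notion of a valid transformation for $\PA$.

\subsection{Accessible History Semantics $\PH$}

\begin{defi}\label{def:acc}
A history with authors in $\mathcal T$ is \emph{accessible} for $P$ if, for each of its prefixes $h$, each $t\in\mathcal T$ and each memory $\mu$, some trace of $T_t$ explains $h$ at $\mu$. The behavior of a history lists $(t,c,\rho_h)$ for each of its prefixes $h\cdot(t,c)$. We write $\PH(P)$ for the set of behaviors of accessible histories.
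\end{defi}

Different prefixes may have different explanations. The definition refers only to the source program, yet it describes all its compilations at once. This is our main result.

\begin{thm}\label{thm:exact}
For every program $P$, \quad $\PH(P)=\bigcup_{P'\sqsubseteq P}\PS(P')$.
\end{thm}
\begin{proof}See Appendix~\ref{pf:exact}.\end{proof}

\begin{cor}\label{cor:least}
$\PH$ is the least closed memory model, and $\PH(P)\subseteq\PA(P)$ for all $P$. Moreover, $\PH(T'\parallel C)\subseteq\PH(T\parallel C)$ holds for all $C$ if and only if $\PA(T'\parallel C)\subseteq\PA(T\parallel C)$ holds for all $C$.
\end{cor}
\begin{proof}
By Thm.~\ref{thm:exact}, every closed model contains $\PH$, and $\PH$ is closed because $\sqsubseteq$ is a preorder. The model $\PA$ is closed by Thm.~\ref{thm:crit}(b), applied to one thread at a time. For the last claim, closure gives the ``if'' direction. Conversely, $\PS(T'\parallel C)\subseteq\PH(T'\parallel C)\subseteq\PH(T\parallel C)\subseteq\PA(T\parallel C)$ gives (a), and hence (b).
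\end{proof}

Thus, replacing $\PA$ with $\PH$ costs a separate compiler nothing. Removing one more behavior from any program would outlaw a correct compilation.

The compiled threads built for Thm.~\ref{thm:exact} use updates, and stop when they meet an unexpected value. Definition~\ref{def:correct} allows this, as it concerns finite behaviors. For programs without updates, neither device is needed, and the model takes a simpler form.

\begin{thm}\label{thm:plain}
Assume that no trace of $P$ contains an update.
\begin{enumerate}
\item A history is accessible if and only if each non-empty prefix is explained by a trace of the author of its last event.
\item In Thm.~\ref{thm:exact}, it suffices to use compiled threads of the following form. The thread runs a finite sequence of loads, stores and calls, and compares each loaded value with a constant. At the first mismatch, or at the end of the sequence, it performs at most one store per variable and resumes the source code after one of its traces.
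\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{pf:plain}.\end{proof}

These compilations introduce no loop, no blocking and no update.

\subsection{Examples}

Lower-case variables are local, and threads are numbered from left to right.

In $Y\leftarrow X\parallel X\leftarrow Y$, no accessible history contains a write. Indeed, an explanation of the first write could only load $0$, and so could only store $0$.

Next, consider
\[
Y\leftarrow X\quad\parallel\quad a\leftarrow Y;\ \sy{if}\ a=1\ \sy{then}\ (X\leftarrow1;\ c)\ \sy{else}\ X\leftarrow1 .
\]
The history $(t_2,X,1)\cdot(t_1,Y,1)\cdot(t_2,c)$ is accessible. Thread $t_2$ explains the first event with its $\sy{else}$ branch and the whole history with its $\sy{then}$ branch.

Finally, consider
\[
a\leftarrow X;\ X\leftarrow 1;\ \sy{if}\ a=1\ \sy{then}\ c\quad\parallel\quad Y\leftarrow X\quad\parallel\quad X\leftarrow Y .
\]
The promising semantics \cite{kang} allows $a=1$. In an accessible history, the first write can only be $(t_1,X,1)$. Every explanation by $t_1$ then begins with $\Rd(X,0)$, so $c$ is never called. Hence no correct compilation produces this outcome on an interleaving machine.

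\section{Guarantees for Programs}
\label{sec:guar}

\subsection{Interference Semantics $\PI$}

We restate the interference semantics of \cite{mine} on traces. Let $I$ be a set of triples $(t,X,v)$. A trace of $t$ is \emph{$I$-feasible} if each value $v$ that it reads from a variable $X$ either is the last value that it wrote to $X$ (or $0$ if there is none), or satisfies $(t',X,v)\in I$ for some $t'\neq t$. Take the least $I$ that contains $(t,X,v)$ whenever an $I$-feasible trace of $T_t$ writes $v$ to $X$. Then $\PI(P)$ is the set of calls, including run-time errors, that occur in $I$-feasible traces.

\begin{thm}\label{thm:interf}
Every write of an accessible history is in $I$, and every call that it makes is in $\PI(P)$.
\end{thm}
\begin{proof}See Appendix~\ref{pf:interf}.\end{proof}

As $I$ is a least fixpoint, no value can justify itself. By Thm.~\ref{thm:exact}, any sound abstraction of $\PI$ covers the interleaved executions of every correct compilation.

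\subsection{Race-Free Programs}

The meaning of synchronization is given by a prefix-closed set $S$ of call sequences. For instance, $S$ may consist of the sequences in which no mutex is acquired while it is held. Two accesses \emph{conflict} if they have the same variable and are not both loads. A program is \emph{race-free under $S$} if no interleaved execution with call sequence in $S$ ends in a state where two threads can extend their traces with executable, conflicting accesses.

Compilation does not preserve this property, since it may introduce racy loads and even racy stores. Nevertheless, these races are harmless. We prove this for the larger model
\[
\POc(P)\deq\textstyle\bigcup_{P'\sqsubseteq P}\PO(P'),
\]
which is the least closed model containing $\PO$.

\begin{thm}\label{thm:drf}
Let $P$ have receptive threads and be race-free under $S$. If a behavior in $\POc(P)$, and in particular one in $\PH(P)$, has its call sequence in $S$, then some interleaved execution of $P$ has the same call sequence.
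\end{thm}
\begin{proof}See Appendix~\ref{pf:drf}.\end{proof}

The conclusion is about call sequences because the memory recorded at a call includes variables that other threads are in the middle of modifying.

\section{Compilers That Know About Mutexes}
\label{sec:mutex}

In C++, a mutex is not an unknown function. Locking is an acquire operation and unlocking is a release operation, so accesses may be moved into a critical section. In this section only, the reference semantics is the C++ model of atomics, fences and mutexes. We use the formalization of \cite{rc11} without the acyclicity axiom that it adds to the standard. It is recalled in Appendix~\ref{pf:imposs}.

A thread may end with a report, such as $\sy{fail}$, which does not synchronize. The \emph{outcome} of an execution is the family of its reports. Replacing $T$ with $T'$ is \emph{valid in C++} if, in every context, it creates no new outcome.

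\begin{thm}\label{thm:imposs}
No assignment of sets of outcomes to programs has all three of the following properties:
\begin{enumerate}
\item it includes all sequentially consistent outcomes;
\item a replacement of one thread that is valid in C++ creates no new outcome;
\item a program that has no race under sequential consistency has only sequentially consistent outcomes.
\end{enumerate}
This holds already for programs with two deterministic loop-free threads, relaxed loads and stores, and one mutex.
\end{thm}
\begin{proof}See Appendix~\ref{pf:imposs}.\end{proof}

\begin{figure}[t]
\[
\begin{array}{l|l|l}
\text{source thread } T_1 & \text{compiled thread } T_1' & \text{thread } T_2\\[4pt]
\langle a\leftarrow Z\rangle; & \langle a\leftarrow Z\rangle;\ \langle b\leftarrow Z\rangle; & \langle Z\leftarrow1\rangle;\\
\sy{if}\ a=0\ \sy{then} & \sy{if}\ a=0\wedge b\neq0\ \sy{then} & \langle d\leftarrow F\rangle;\\
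\quad\langle F\leftarrow1;\ Y\leftarrow1\rangle & \quad\langle F\leftarrow1;\ Y\leftarrow1\rangle; & \sy{if}\ d=1\ \sy{then}\\
\sy{else} & \quad\sy{if}\ X=1\ \sy{then}\ \sy{fail} & \quad\sy{if}\ Y=1\ \sy{then}\\
\quad\langle F\leftarrow1\rangle; & \sy{else} & \qquad X\leftarrow1\\
\quad\sy{if}\ X=1\ \sy{then}\ (Y\leftarrow1;\ \sy{fail}) & \quad T_1\text{ without its first line} &
\end{array}
\]
\caption{A valid transformation that breaks a race-free program. The notation $\langle s\rangle$ stands for $\sy{lock}(m);\,s;\,\sy{unlock}(m)$.}
\label{fig:imposs}
\end{figure}

The witness is shown in Fig.~\ref{fig:imposs}. After seeing $Z$ change, $T'_1$ may claim to follow either branch of $T_1$. It stores to $Y$ on behalf of the first branch. If $X$ later becomes $1$, it claims the second branch, in which that store could legally have been moved into the critical section. An opaque $\sy{unlock}$ excludes this, as it could observe that $Y$ was already $1$. We do not claim that an existing compiler performs this transformation. The theorem says that any revision of C++ with properties 1 and 3 must forbid a transformation that is valid today.

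By contrast, the guarantee underlying the interference analysis survives. We state it in the form where a thread may also interfere with itself.

\begin{thm}\label{thm:values}
For each $X$, let $J(X)$ be a set of values containing $0$. Assume that every trace of $P$ that reads only values in $J$ writes only values in $J$. Let $P'$ be obtained from $P$ by replacements of threads that are valid in C++. Then only values in $J$ are written in any execution of $P'$ in which the union of program order and reads-from is acyclic.
\end{thm}
\begin{proof}See Appendix~\ref{pf:values}.\end{proof}

\section{Related Work}
\label{sec:rel}

\subsection{Models Generated by Transformations}

Generative models were proposed by Saraswat et al.~\cite{saraswat} and by Miné \cite{mine}, from whom we take the question and the treatment of synchronization as a barrier to optimization. \v{S}ev\v{c}\'ik \cite{sevcik} proved that a class of eliminations and reorderings preserves the behaviors of race-free programs and creates no thin-air values. His reorderings already impose a condition on every prefix of a trace, but his class excludes the introduction of loads. Lahav and Vafeiadis \cite{lv} determine whether several existing models can be explained by given transformations. Gopalakrishnan et al.~\cite{gopal} derive models by adding transformations one at a time. We quantify instead over all the transformations that the reference semantics allows.

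\subsection{Models Without Thin-Air Values}

Justifying writes one at a time through alternative executions goes back to the Java model \cite{manson}. The closest relative of Def.~\ref{def:acc} is the promising semantics of Kang et al.~\cite{kang}. Explanations play the role of its thread-local certifications, and the quantification over $\mu$ corresponds to its future memories. Its variant for processors \cite{pulte} also keeps writes in a single list. Theorem~\ref{thm:exact} shows that a form of these mechanisms is forced by compiler correctness, and identifies that form.

Other proposals use event structures, semantic dependencies or re-execution \cite{jeffrey,chakraborty,paviotti,moiseenko,kissig}. Several of them, as well as \cite{lee}, cover access modes and whole-program optimizations that we do not. Stern et al.~\cite{stern} argue that compilers working on one thread at a time avoid thin-air cycles, provided that they treat atomics as ``quasi-volatile.'' We impose no such discipline on accesses, and we obtain an exact description.

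\subsection{Full Abstraction and Invariants}

The factors in (\ref{eq:G}) are a per-variable version of Brookes's transition traces \cite{brookes}, with (\ref{eq:basic}) as stuttering and mumbling. The testing context in the proof of Thm.~\ref{thm:crit} follows his method. Dodds et al.~\cite{dodds} prove full abstraction for a release/acquire model that omits relaxed accesses. The soundness of non-relational reasoning has been proved for particular weak models in \cite{mine,alglave,kang}. Theorems~\ref{thm:interf} and~\ref{thm:values} derive it from the correctness of the compiler.

\subsection{Impossibility Results}

Batty et al.~\cite{batty} show that the thin-air problem cannot be solved by a condition on individual executions. Vafeiadis et al.~\cite{vafeiadis} identify optimizations that are invalid in C11 and in several repairs of it. Cho et al.~\cite{cho} exhibit a conflict between certain optimizations and \emph{local} race-freedom guarantees. Theorem~\ref{thm:imposs} applies to models of any form, and uses only the global guarantee for mutexes and one thread-local transformation.

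\section{Conclusion}
\label{sec:concl}

For relaxed atomics with opaque synchronization, the finite behaviors that correct separate compilation can cause on an interleaving machine have a short description: they are those of the histories whose prefixes can all be explained. This model supports interference analysis and reasoning about race-free programs, and it cannot be strengthened without forbidding a correct compilation. With the C++ semantics of mutexes, the guarantee for race-free programs is incompatible with keeping every valid transformation.

It remains open to find a largest natural class of optimizations across release operations that preserves this guarantee. It also remains to describe the effect of whole-program transformations, and to design abstractions of accessible histories that are more precise than $\PI$ at a similar cost.

\appendix
\section{Proof of Theorems}
\label{sec:proofs}

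We omit the superscript of $G^t_X$ when the thread is clear. A word in a product of factors and calls splits into calls and \emph{blocks}, with one block for each factor. The product $G_X(h)$ always ends with a factor whose final value is $u=\rho_h(X)$. Hence, by (\ref{eq:basic}),
\begin{equation}\label{eq:absorb}
G_X(h)\cdot[u,u]=G_X(h).
\end{equation}

\begin{lem}[Recording]\label{lem:rec}
Let $y\in G^t_X(h)$. Let $\sigma$ be a word of calls and accesses to $X$, by any threads, that is executable from $\rho_h(X)$, and let $s$ be the part of $\sigma$ performed by $t$. Let $h\cdot g$ be a history such that the writes to $X$ and the calls of $t$ in $g$ are, in order, the value-changing accesses and the calls of $t$ in $\sigma$. Then $y\cdot s\in G^t_X(h\cdot g)$.
\end{lem}
\begin{proof}
By induction on $\sigma$. An access of $t$ that does not change the value is absorbed by (\ref{eq:absorb}). One that changes it is a block for the new factor. After a foreign change or a call of $t$, take the new block empty.
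\end{proof}

\begin{lem}[Replacement]\label{lem:rep}
A product of factors and calls is closed under each of the following replacements of one access:
\begin{itemize}
\item $\Rd(X,v)$ by a word in $[v,v]$, and in particular by $\epsilon$;
\item $\Up(X,u,v)$ by a word in $[u,v]$;
\item $\St(X,v)$ by a word that belongs to some $[u,v]$ and begins with a store.
\end{itemize}
\end{lem}
\begin{proof}
The new word is executable from every value from which the access is, and it leaves the same value. So the block that contains the access remains in its factor.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:crit}}\label{pf:crit}

\emph{(b) implies (a)}, since $\PS\subseteq\PA$.

\medskip\noindent\emph{(c) implies (b).}
Take an execution of $T'\parallel C$ in which $t$ has the trace $p'$. The calls of $t$ cut every $\sigma_X$ into the same number of intervals. Build a history $h$ interval by interval: list the value-changing accesses of the interval, one variable after the other, and then the call of $t$ that ends it, if any. By Lemma~\ref{lem:rec}, $p'$ explains $h$. So some $p\in T$ explains $h$.

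For each $X$, split $p|X$ into blocks according to $G_X(h)\cdot[\rho_h(X),*]$. Remove the accesses of $t$ from $\sigma_X$ and insert these blocks as follows. The first block goes at the beginning and the last block at the end. The block of a write of $t$ takes the place of that write. The block of a foreign write, or of a call of $t$, goes immediately after that action.

Each block starts at the value required by its factor. Every remaining access and every call sees the same value as before. We thus obtain an execution of $T\parallel C$ with the same behavior.

\medskip\noindent\emph{(a) implies (c).}
Let $p'\in T'$ explain $h$. We build a one-thread context that tests for $h$, using a call $\diamond$. For each $X$, split $p'|X$ into blocks according to $G_X(h)\cdot[\rho_h(X),*]$, and insert the following actions of the context:
\begin{itemize}
\item $\Up(X,u,v)$ before the block of each foreign write that changes $u$ to $v$;
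\item a load of the final value of each factor of $G_X(h)$, after its block;
\item $\diamond$ just before and just after each call of $t$, and once more at the very end.
\end{itemize}
The resulting word $\sigma_X$ is executable from $0$.

These words are the projections of one interleaving. To build it, follow $p'$. Before an access to $X$, emit the pending context accesses that precede it in $\sigma_X$. At a call $c$, do this for all variables, and then emit $\diamond\cdot c\cdot\diamond$. At the end, emit the remaining context accesses and the last $\diamond$. Let $q$ be the context's part of this interleaving, and let $C$ be the thread made of the prefixes of $q$.

By (a), some execution of $T\parallel C$ has the same behavior. In it, the context makes its last call, so it performs all of $q$. Let $p$ be the trace of $t$ in this execution. The calls of $p$ are those of $p'$. Each lies between the same two occurrences of $\diamond$, and sees the same memory.

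Fix $X$ and cut $p|X$ at the context's loads of $X$. The piece before the first load is in $[0,0]$. Consider the piece between a load of $u$ and the next load. There are three cases, according to the event that created the next factor.
\begin{itemize}
\item For a write $(t,X,v)$, the context does nothing to $X$ in between, so the piece is in $[u,v]$.
\item For a foreign write of $v$, the context performs $\Up(X,u,v)$ in between, so the piece is in $[u,u]\cdot[v,v]$.
\item For a call $(t,c)$, the call sees $u$, so the piece is in $[u,u]\cdot\{c\}\cdot[u,u]$.
\end{itemize}
The piece after the last load is in $[\rho_h(X),*]$. By (\ref{eq:G}) and (\ref{eq:absorb}), $p$ explains $h$.\qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{pf:exact}

\emph{Compiled behaviors are accessible.}
Let $P'\sqsubseteq P$. Take an interleaved execution of $P'$, and let $h$ list its value-changing accesses and its calls. Then $h$ has the same behavior. Fix a prefix $h'$ of $h$, a thread $t$ and a memory $\mu$. Let $g$ consist of one foreign write of $\mu(X)$ for each $X$ with $\mu(X)\neq\rho_{h'}(X)$. By (\ref{eq:basic}), explaining $h'$ at $\mu$ is the same as explaining $h'\cdot g$.

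By Lemma~\ref{lem:rec}, some prefix $p'$ of the trace of $t$ satisfies $p'|X\in G_X(h')$ for all $X$. So $h'\cdot g\in\Hist_t(T'_t)$, and Thm.~\ref{thm:crit} gives $h'\cdot g\in\Hist_t(T_t)$. Hence $h$ is accessible for $P$.

\medskip\noindent\emph{Accessible behaviors can be compiled.}
Let $h$ be accessible. For a memory $\rho$, let $\mathit{snap}(\rho)$ be the word of all loads $\Rd(X,\rho(X))$, in a fixed order. For each thread $t$ and each prefix $h'$ of $h$, define a word $q_t(h')$ by
\[
\begin{array}{lcll}
q_t(\epsilon)&\deq&\mathit{snap}(\rho_\epsilon)\\
q_t(h'\cdot(t,X,v))&\deq&q_t(h')\cdot\Up(X,\rho_{h'}(X),v)\\
q_t(h'\cdot(t',X,v))&\deq&q_t(h')\cdot\Rd(X,v)&\text{if }t'\neq t\\
q_t(h'\cdot(t,c))&\deq&q_t(h')\cdot c\cdot\mathit{snap}(\rho_{h'})\\
q_t(h'\cdot(t',c))&\deq&q_t(h')&\text{if }t'\neq t.
\end{array}
\]
Let $T'_t$ be the set of prefixes of $q_t(h)$. Run the initial snapshots. Then, for each event of $h$, run the actions of its author followed by those of the other threads. This is an interleaved execution of $P'$ with the behavior of $h$.

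By Thm.~\ref{thm:crit}, it remains to show that a history $k$ explained by a prefix $q$ of $q_t(h)$ is explained by a trace of $T_t$. The word $q_t(h')|X$ has exactly one access for each factor of $G_X(h')$: a load of $v$ for a factor $[v,v]$, and $\Up(X,u,v)$ for a factor $[u,v]$ with $u\ne v$. So Lemma~\ref{lem:rep} gives:
\begin{quote}
$(\dagger)$ In a word that belongs to a product of factors and calls, a prefix $q_t(h')|X$ may be replaced with any word of $G_X(h')$.
\end{quote}

Suppose first that $q=q_t(h')$ for some $h'$. For each $X$, there is a value $\mu(X)$ such that $q|X\in G_X(k)\cdot[\rho_k(X),\mu(X)]$. By accessibility, some $p\in T_t$ explains $h'$ at $\mu$. By $(\dagger)$,
\[
p|X\in G_X(h')\cdot[\mu(X),*]\subseteq G_X(k)\cdot[\rho_k(X),\mu(X)]\cdot[\mu(X),*].
\]
So $p$ explains $k$.

Otherwise, $q$ ends with an incomplete snapshot. Delete the loads of this snapshot; by Lemma~\ref{lem:rep}, the result still explains $k$. If the result is $\epsilon$, it belongs to $T_t$. If not, it is $q_t(h')\cdot c$, where $h'\cdot(t,c)$ is a prefix of $h$. Take a trace of $T_t$ that explains $h'\cdot(t,c)$, and cut it after its last call. This gives $p\in T_t$ with $p|X\in G_X(h')\cdot\{c\}$ for all $X$. By $(\dagger)$, $p$ explains $k$.\qed

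\subsection{Proof of Theorem~\ref{thm:plain}}\label{pf:plain}

Let $p$ be a trace of $t$ without updates that explains a history $h'$. Write $p|X=y_X\cdot z_X$, with $y_X\in G_X(h')$ and $z_X\in[\rho_{h'}(X),*]$. Move the initial loads of $z_X$, and those of each block of a write of $t$, into the preceding block. This is allowed by (\ref{eq:absorb}). The block of a write of $t$ changes the value, so it now begins with a store. Likewise, $z_X$ is now empty or begins with a store, so it is executable from every value.

\medskip\noindent(1)
It follows that $p$ explains $h'$ at every memory, and that it explains every extension of $h'$ by foreign events. Since $\epsilon$ explains the empty history, it suffices that each thread explains the prefixes that end with one of its own events. The converse is immediate.

\medskip\noindent(2)
Let $h$ be accessible. Define $q_t$ as in Appendix~\ref{pf:exact}, with $\St(X,v)$ in place of each update. For each prefix $h'$, fix an explanation $p\in T_t$, split as above. Let $\mathit{flush}(h')$ consist of one store to each $X$ with $z_X\neq\epsilon$, writing the final value of $z_X$. To \emph{resume after $p$} is to continue with any word $s$ such that $p\cdot s\in T_t$. The thread $T'_t$ follows $q_t(h)$ and leaves it as follows.
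\begin{itemize}
\item[(i)] Suppose that it has performed $q_t(h')$, and either $h'=h$ or the next load, which checks a foreign write, mismatches. It performs $\mathit{flush}(h')$ and resumes after the explanation $p$ of $h'$.
\item[(ii)] Suppose that a load mismatches in the snapshot that follows $q_t(h')\cdot c$. It resumes after the explanation of $h'\cdot(t,c)$, cut after its last call. For the initial snapshot, it resumes after $\epsilon$.
\end{itemize}
The interleaved execution with the behavior of $h$ exists as before.

Let a trace of $T'_t$ explain $k$. Delete its mismatching load and the loads of an incomplete snapshot, if there are any. The result still explains $k$, and it has one of three forms.

The first form is $q_t(h')\cdot f\cdot s$. Here $f$ is a prefix of $\mathit{flush}(h')$, we have $p\cdot s\in T_t$, and $s=\epsilon$ unless $f$ is complete. For each $X$, use Lemma~\ref{lem:rep} to replace $q_t(h')|X$ with $y_X$, and the store to $X$ in $f$, if there is one, with $z_X$. If $z_X\neq\epsilon$ and $f$ has no store to $X$, then $s=\epsilon$. We may then append $z_X$ to the last block, since it is executable from every value. Hence $p\cdot s$ explains $k$.

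The second form is $q_t(h')\cdot c\cdot s$, with $p^\circ\cdot s\in T_t$ for the cut explanation $p^\circ$ of (ii). Lemma~\ref{lem:rep} replaces $(q_t(h')\cdot c)|X$ with $p^\circ|X$, so $p^\circ\cdot s$ explains $k$.

The third form is a trace of $T_t$. In all cases $k\in\Hist_t(T_t)$, so $T'_t\sqsubseteq T_t$.\qed

\subsection{Proof of Theorem~\ref{thm:interf}}\label{pf:interf}

We use induction on the history. Let $h\cdot e$ be accessible, let $t$ be the author of $e$, and let $p\in T_t$ explain $h\cdot e$. By induction, all the foreign writes of $h\cdot e$ are in $I$.

Fix $X$ and execute the blocks of $p|X$ in turn, each from the initial value of its factor. The first block starts from $0$. Each later block starts from the value left by the previous one, or from the value of a foreign write. So the current value is always either the last one written by $p$ (or $0$ if there is none), or that of a foreign write. Hence $p$ is $I$-feasible.

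If $e$ is a call, it occurs in $p$. If $e=(t,X,v)$, its block is in $[u,v]$ with $u\neq v$, so $p$ writes $v$ to $X$ and $e\in I$.\qed

\subsection{Proof of Theorem~\ref{thm:drf}}\label{pf:drf}

\emph{Solo runs.}
Given $p\in T_t$ and a memory $m$, a \emph{solo run} from $(p,m)$ is a word $a$ of accesses, executable from $m$, such that $p\cdot a\in T_t$. We use two facts.
\begin{itemize}
\item[(F1)] Consider an interleaved execution of $P$ with call sequence in $S$, traces $(p_t)$ and final memory $m$. For $t\neq t'$, solo runs $a$ from $(p_t,m)$ and $b$ from $(p_{t'},m)$ have no conflicting accesses.

Otherwise, choose conflicting $a_i$ and $b_j$ with $i+j$ minimal. No other pair in $a_1\cdots a_i$ and $b_1\cdots b_j$ conflicts. So the execution can be extended by $a_1\cdots a_{i-1}\cdot b_1\cdots b_{j-1}$, after which both $a_i$ and $b_j$ are executable. This is a race.

\item[(F2)] Let $A$ contain all the variables accessed by solo runs from $(p,m)$. If $a$ has no call, $p\cdot a\in T_t$, and $a|X\in[m(X),*]$ for all $X\in A$, then $a$ is a solo run from $(p,m)$.

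Otherwise, let $X$ be the variable of its first non-executable access. By receptiveness, some solo run accesses $X$ at that point. So $X\in A$, a contradiction. It follows that changing $m$ outside $A$ does not change the set of solo runs.
\end{itemize}

\noindent\emph{The invariant.}
Fix $P'\sqsubseteq P$ and an in-order execution of $P'$ with call sequence in $S$. We process its actions in the order $\prec$. The calls of a thread cut its trace into \emph{segments}. At each stage, write the processed part of the trace of $t$ as $q_t\cdot s_t$, where $q_t$ is empty or ends with a call, and $s_t$ has no call. An access is \emph{strong} if it is a store, or an update that writes a value different from the one that it reads.

We maintain a memory $m$, initially zero, and histories $k_t$, initially empty. They change only at calls, and a non-empty $k_t$ ends with a call of $t$. Let $K_t$ be the set of traces of $T_t$ that explain $k_t$ and are empty or end with a call. Let $\Acc_t$ be the set of variables accessed by solo runs from the pairs $(p,m)$ with $p\in K_t$. Let $\Wr_t\subseteq\Acc_t$ be the set of those that they store to or update. We prove the following at every stage.
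\begin{itemize}
\item[(I1)] $q_t|X\in G^t_X(k_t)$ for all $X$, and $\rho_{k_t}$ agrees with $m$ on $\Acc_t$.
\item[(I2)] Every tuple in $\prod_t K_t$ consists of the traces of an interleaved execution of $P$ that has the processed call sequence and the final memory $m$.
\item[(I3)] $s_t|X\in[m(X),*]$ for all $X\in\Acc_t$. Each strong access of $s_t$ is to a variable $X\in\Acc_t$, and it writes $m(X)$ unless $X\in\Wr_t$.
\item[(I4)] Each processed call, say of $t$, changed $m$ by applying the strong accesses of the segment that it ended. For $t'\neq t$, it changed neither $\Acc_{t'}$, nor $\Wr_{t'}$, nor $m$ on $\Acc_{t'}$.
\end{itemize}
These hold initially, with $K_t=\{\epsilon\}$. By (I1) and Thm.~\ref{thm:crit}, some trace of $T_t$ explains $k_t$. Cutting it after its last call, or to $\epsilon$ if it has none, shows that $K_t\neq\emptyset$. Hence (I2) and (F1) give
\begin{equation}\label{eq:disj}
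\Wr_t\cap\Acc_{t'}=\emptyset\qquad\text{for }t\neq t'.
\end{equation}
Let $\alpha$ be the next action, and let $t$ be its thread.

\medskip\noindent\emph{Step 1: if $\alpha$ reads a variable $X\in\Acc_t$, it reads the value that $s_t|X$ leaves when started from $m(X)$.}

The value read is that of the nearest strong access before $\alpha$ in $\sigma_X$, or $0$ if there is none. That access is already processed, because $\alpha$ reads from it directly or through a chain of updates, and the execution is in order.

Keep in $\sigma_X$ only $\alpha$, the processed calls and the processed strong accesses. Scan this word up to $\alpha$. At each point, give $m$ and the sets $\Acc$ and $\Wr$ the values that they had after the calls scanned so far. Each access is met within its own segment. So, by (I4), the conditions of (I3) on strong accesses hold for these values.

Call a thread $t'$ the \emph{owner} if $X\in\Wr_{t'}$. By (\ref{eq:disj}), there is at most one. We claim that the value of $X$ during the scan is $m(X)$ when there is no owner. When there is one, it is the result of applying to $m(X)$ the scanned part of the owner's current segment.

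The claim holds at the start. Without an owner, every strong access writes $m(X)$. With an owner, no other thread has a strong access to $X$, by (\ref{eq:disj}). A call of the owner sets $m(X)$ to the current value. Any other call changes neither $m(X)$ nor an existing owner. A thread can become the owner only at its own call, when its segment is empty. This proves the claim.

At $\alpha$ we have $X\in\Acc_t$, so the owner is $t$ or there is none. Step 1 follows in both cases.

\medskip\noindent\emph{Step 2: a history for the current segment.}

Let $s=s_t\cdot\alpha$ if $\alpha$ is an access, and $s=s_t$ if it is a call. By (I3) and Step 1, $s|X\in[m(X),*]$ for all $X\in\Acc_t$.

Execute $s$ from $\rho_{k_t}$ with the help of a fictitious foreign thread, which acts only on variables $X\notin\Acc_t$. Before a load or update of such an $X$, it sets $X$ to the value to be read. Before a store to such an $X$, it sets $X$ to a value different from the one to be stored. Let $k$ be $k_t$ followed by all the changes of value in this run. By (I1) and Lemma~\ref{lem:rec}, $(q_t\cdot s)|X\in G_X(k)$ for all $X$. After $k_t$, the history $k$ has no foreign write to $\Acc_t$.

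\medskip\noindent\emph{Step 3: the case where $\alpha$ is an access.}

Only the second sentence of (I3) remains to be shown. By Thm.~\ref{thm:crit}, some trace of $T_t$ explains $k$. It has the form $p\cdot a$, where $p\in K_t$ and $a$ has no call. For $X\in\Acc_t$ there is no foreign write after $k_t$, so $a|X\in[m(X),*]$. By (F2), $a$ is a solo run.

Every variable that $t$ changes in $k$ after $k_t$ is written by $a$, and so belongs to $\Wr_t$. A strong access of $s$ outside $\Acc_t$ would be such a change, so there is none. A variable in $\Acc_t\setminus\Wr_t$ never changes, so $s$ can only write $m(X)$ to it.

\medskip\noindent\emph{Step 4: the case where $\alpha$ is a call $c$.}

Let $m'$ result from applying the strong accesses of $s_t$ to $m$. By (I3), it differs from $m$ only on $\Wr_t$, and it agrees with $\rho_k$ on $\Acc_t$. Extend $k$ with foreign writes outside $\Acc_t$ to reach the memory $m'$, and then with $(t,c)$. This is the new $k_t$, and $m'$ is the new $m$. Properties (I1) and (I3) hold for $t$.

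Every trace in the new $K_t$ has the form $p\cdot a\cdot c$, where $p$ is in the old $K_t$ and $a|X\in[m(X),m'(X)]$ for all $X$ in the old $\Acc_t$. By (F2), $a$ is a solo run from $(p,m)$. It accesses only the old $\Acc_t$, so it leads from $m$ to $m'$. Appending $a\cdot c$ to the executions given by (I2) restores (I2).

For $t'\neq t$, the memories $m$ and $m'$ agree on $\Acc_{t'}$ by (\ref{eq:disj}). By (F2), the solo runs of $t'$ are unchanged. This gives (I4), and preserves (I1) and (I3) for $t'$.

\medskip
When all actions are processed, (I2) and the non-emptiness of the sets $K_t$ give the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:imposs}}\label{pf:imposs}

\emph{The C++ model.}
An execution has a program order $\rel{sb}$, a reads-from relation $\rel{rf}$, and a modification order $\rel{mo}$. The critical sections of each mutex are totally ordered. Let $\rel{rb}=\rel{rf}^{-1};\rel{mo}$, let $\rel{eco}=(\rel{rf}\cup\rel{mo}\cup\rel{rb})^+$, and let $\rel{hb}=(\rel{sb}\cup\rel{sw})^+$. The relation $\rel{sw}$ links each unlock to the later locks of its mutex. It also links release operations to acquire operations through release sequences, and this part is monotone in $\rel{sb}$ and $\rel{rf}$.

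Following \cite{rc11}, an execution is consistent if $\rel{hb};\rel{eco}^?$ is irreflexive, updates are atomic, and the following relation is acyclic:
\[
\begin{array}{lcl}
\rel{psc}&=&([E^{sc}]\cup[F^{sc}];\rel{hb}^?);\rel{scb};([E^{sc}]\cup\rel{hb}^?;[F^{sc}])\ \cup\ [F^{sc}];(\rel{hb}\cup\rel{hb};\rel{eco};\rel{hb});[F^{sc}],\\[2pt]
\rel{scb}&=&\rel{sb}\ \cup\ \rel{sb}|_{\neq loc};\rel{hb};\rel{sb}|_{\neq loc}\ \cup\ \rel{hb}|_{loc}\ \cup\ \rel{mo}\ \cup\ \rel{rb}.
\end{array}
\]
Here $E^{sc}$ and $F^{sc}$ are the sequentially consistent events and fences. In our case they can occur only in the context. Deleting a load, or a critical section that contains only a load, can only shrink these relations. So it preserves consistency.

\medskip\noindent\emph{The program $T_1\parallel T_2$ of Fig.~\ref{fig:imposs} has no race and never fails under sequential consistency.}

All accesses to $Z$ and $F$ are protected by the mutex. Thread $T_2$ accesses $X$ or $Y$ only after the critical section in which $T_1$ sets $F$. If $a=0$, then $T_1$ has no access after that section. If $a\neq0$, each of the stores to $X$ and $Y$ is guarded by a load that needs the other store to have happened. Neither store is ever reached, so there is no race and no failure.

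\medskip\noindent\emph{The program $T'_1\parallel T_2$ can fail under sequential consistency.}

First $T'_1$ reads $a=0$, and $T_2$ sets $Z$. Then $T'_1$ reads $b=1$ and sets $F$ and $Y$. Then $T_2$ reads $F=1$ and $Y=1$, and sets $X$. Finally, $T'_1$ reads $X=1$ and fails.

\medskip\noindent\emph{Replacing $T_1$ with $T'_1$ is valid in C++.}

Take a consistent execution of $T'_1\parallel C$, for any $C$. Suppose first that $T'_1$ does not reach the $\sy{fail}$ of its $\sy{then}$ branch. Delete whatever it performed of $\langle b\leftarrow Z\rangle$, and the load of $X$ in the $\sy{then}$ branch if it was performed. That branch is taken only when $a=0$, so the remaining events follow a trace of $T_1$. We obtain a consistent execution of $T_1\parallel C$ with the same outcome.

Suppose now that $T'_1$ reaches this $\sy{fail}$. Delete $\langle a\leftarrow Z\rangle$, and call the resulting consistent execution $E$. In it, the thread performs a critical section that reads a non-zero value from $Z$, followed by
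\[
\sy{lock}(m)\cdot\St(F,1)\cdot w\cdot\ell\cdot r,\qquad\text{where } w=\St(Y,1),\quad \ell=\sy{unlock}(m),\quad r=\Rd(X,1).
\]
Obtain $E'$ by moving $w$ after $r$ in $\rel{sb}$, keeping $\rel{rf}$, $\rel{mo}$ and the order of critical sections. The thread now follows the $\sy{else}$ branch of $T_1$ and fails. We check that $E'$ is consistent.

The thread has no fence and all its accesses are relaxed, so $\rel{sw}$ is unchanged. Its only edges that touch the thread enter locks or leave unlocks. In $E'$, the event $w$ therefore has no $\rel{hb}$-successor. Moreover, any $\rel{hb}$-path from another thread to $w$ passes through a lock of this thread, and these locks precede $w$ in $E$ too. Hence the only pairs of $\rel{hb}$ in $E'$ that are not in $E$ are $(\ell,w)$ and $(r,w)$.

These pairs relate distinct events with different locations, while $\rel{eco}$ is unchanged and relates only accesses to the same variable. So $\rel{hb};\rel{eco}^?$ remains irreflexive. Atomicity is unaffected.

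Finally, consider a path that witnesses an edge of $\rel{psc}$ in $E'$. If it avoids $w$, it exists in $E$. Otherwise, $w$ is an inner point, as it is relaxed, and the path must leave it by $\rel{rf}$ or $\rel{mo}$. By the form of $\rel{psc}$, the path then enters $w$ by $\rel{eco}$, or by $\rel{hb}$ from a fence. Since $\ell$ and $r$ are not fences, this step exists in $E$ as well. So $\rel{psc}$ gains no edge, and $E'$ is consistent.

\medskip\noindent\emph{Conclusion.}
By property 1, $T'_1\parallel T_2$ can fail. By property 2, so can $T_1\parallel T_2$. This contradicts property 3.\qed

\subsection{Proof of Theorem~\ref{thm:values}}\label{pf:values}

Suppose otherwise. Order the events consistently with $\rel{sb}\cup\rel{rf}$, and take the first write of a value $v\notin J(X)$ to some $X$. Let $t$ be its thread, and let $p'$ be the trace of $t$ up to and including this write. Then $p'$ reads only values in $J$.

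Let the context $C$ be one thread that stores, in order, the values read by $p'$ into the corresponding variables. It then loads $X$, and fails if it finds $v$. Schedule each of these stores just before the matching read of $p'$, and the load after $p'$. As $C$ takes no mutex, this is a sequentially consistent execution of $T'_t\parallel C$ in which $C$ fails. By validity, $C$ also fails in some consistent execution of $T_t\parallel C$.

In that execution, each read of $t$ takes its value from the initial memory, from $C$, or from a write of $t$. In the last case, the write is $\rel{sb}$-earlier, because $\rel{hb};\rel{eco}$ is irreflexive. By induction along its trace, $t$ reads and writes only values in $J$. So $C$ cannot load $v$, a contradiction.\qed

\end{document}
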